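\documentclass[aps,prl,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\Ec}{\mathcal E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Periodic orbits in linearly stable complex-valued random networks\\ with strongly anticorrelated connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study networks of $N$ complex-valued nodes with a saturating nonlinearity that acts on the modulus. The connections are complex Gaussian, with variance $g^2/N$ and correlation $\tau\in(-1,0]$ between forward and reverse connections. The silent state is linearly stable up to $g=1/(1+\tau)$. We prove that it ceases to attract all trajectories at $g$ of order $1/\sqrt{1+\tau}$. Above a constant multiple of this value, with probability tending to one, the network has exponentially many periodic orbits with amplitude of order one. For $\tau$ close to $-1$ these orbits therefore exist while the rightmost eigenvalue has arbitrarily small real part. Trajectories started independently of the connections do not detect them: on fixed time intervals they decay throughout the linearly stable phase.
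\end{abstract}
\maketitle

The stability of a large network of neurons or species is usually judged from the spectrum of its connectivity matrix. For independent random connections, mean-field theory places the onset of sustained activity where the real part of the rightmost eigenvalue crosses one \cite{scs,aljadeff}. Correlations between a connection and its reverse move this eigenvalue \cite{sommers}. Kuczala and Sharpee \cite{ks} derived the spectrum of complex Gaussian matrices with general profiles of gains and of correlations of either sign, and used its right edge to assess how plasticity affects a network. By this measure negative correlations are strongly stabilizing. As they approach $-1$, they compensate for connections of any strength.

However, the spectrum describes only a neighborhood of the silent state, and the work on correlated networks known to us does not decide whether it also controls the rest of phase space. Erd\H os, Kr\"uger and Renfrew \cite{ekr} treat the linear dynamics rigorously. Mean-field studies of the nonlinear dynamics \cite{marti} follow typical initial conditions. Kac--Rice calculations explore all of phase space, but count equilibria \cite{wt,fk,partial,equilibria}. Second moments turn such counts into existence theorems in spherical models \cite{subag,kivimae}. Periodic orbits have been counted on average for binary networks in discrete time \cite{hwang}, and the corresponding question for random maps is raised in \cite{if}. Here we prove that strongly anticorrelated networks with complex nodes have periodic orbits deep inside the linearly stable phase.

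Consider nodes $x_i\in\CC$, $i=1,\dots,N$, with dynamics
\begin{equation}
\dot x_i=-x_i+\sum_{j=1}^NJ_{ij}\phi(x_j),\qquad \phi(z)=\varphi(|z|)\frac{z}{|z|}.
\label{dyn}
\end{equation}
We assume that $\varphi$ is smooth and odd, with $0<\varphi'\le\varphi'(0)=1$ and $\varphi'''(0)<0$. The basic example is $\varphi=\tanh$. The connectivity is the homogeneous case of the ensemble in \cite{ks},
\begin{equation}
J=gW,\qquad W=\sqrt{\tfrac{1+\tau}2}\,H_1+i\sqrt{\tfrac{1-\tau}2}\,H_2,
\label{ens}
\end{equation}
where $H_1,H_2$ are independent GUE matrices with entries of variance $1/N$. Thus $\E|W_{ij}|^2=1/N$ and $\E W_{ij}W_{ji}=\tau/N$. The parameters $g$ and $\tau$ are fixed as $N\to\infty$. For vectors in $\CC^N$ we write $\ip xy=N^{-1}\sum_i\bar x_iy_i$ and $\|x\|^2=\ip xx$, and scalar functions act entrywise.

The eigenvalues of $J$ fill an ellipse without outliers, so their largest real part converges in probability to $g(1+\tau)$ \cite{sommers,ak,ekr}. Global stability is governed by a different combination of the parameters.

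\begin{theorem}\label{main}
There are constants $K,c>0$, depending only on $\varphi$, such that for every $\tau\in(-1,0]$ and $g>0$ the following holds with probability tending to one.

(a) If $g\sqrt{1+\tau}<1/\sqrt2$, every solution of (\ref{dyn}) tends to zero.

(b) If $g\sqrt{1+\tau}\ge K$, then (\ref{dyn}) has at least $e^{cN}$ periodic solutions $x(t)=e^{i\Omega t}z$ with distinct frequencies $\Omega>0$, each with $\|z\|\ge c$ and $\max_i|z_i|\le K$.
\end{theorem}

Part (a) is the classical Lyapunov criterion \cite{forti}. It shows that the scale in part (b), which is the new result, is optimal. When $1+\tau<K^{-2}$, the periodic orbits coexist with a linearly stable silent state throughout the window
\[
\frac K{\sqrt{1+\tau}}\le g<\frac1{1+\tau}.
\]
At its lower end the right edge of the spectrum is $K\sqrt{1+\tau}$. Hence no positive bound on that edge, however small, guarantees silence for all $\tau$.

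The spectral criterion does predict decay for the trajectories that mean-field theory describes. We measure activity by $V(x)=N^{-1}\sum_i\int_0^{|x_i|}\varphi$.

\begin{theorem}\label{typical}
Let $\tau\in(-1,0]$ and $g(1+\tau)<1$. Let $x(0)$ be independent of $J$, with $\|x(0)\|$ bounded uniformly in $N$. For all fixed $T,\delta>0$, with probability tending to one,
\[
V(x(t))\le e^{-[1-g(1+\tau)]t}\,V(x(0))+\delta\qquad(0\le t\le T).
\]
\end{theorem}

The proof of Theorem \ref{main}(b) has four steps. We reduce it to a nonlinear eigenvalue problem. We then draw an activity pattern first, and condition the matrix on making it an exponentially accurate solution. Next we compute the second moment of the density of this planted ensemble. The nonlinearity penalizes pairs of overlapping solutions, and this penalty pays for the energy lost to the leak. Finally, a zero--one law transfers the solution to the original ensemble.

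Planting is borrowed from random constraint satisfaction \cite{aco,kz}; a related second-moment method for projections of Gaussian data appears in \cite{mz}. The zero--one law plays the role of small subgraph conditioning \cite{rw,janson}, but does not require identifying the source of the fluctuations.

\paragraph{Rotating waves}
Choose $r>0$ and a smooth map $\psi(w)=w\chi(|w|)$ on $\CC$, with $\chi$ real, that inverts $\phi$ for $|w|\le3r$ and is the identity for large $|w|$. For a large constant $M$, put
\[
\kappa=r/M,\qquad v(w)=\psi(\kappa w)/\kappa,\qquad \alpha=1/g .
\]
Suppose that $w\in\CC^N$ and $\omega\in\RR$ satisfy
\begin{equation}
Ww=(\alpha+i\omega)\,v(w),\qquad \max_i|w_i|\le3M .
\label{eig}
\end{equation}
Then $z=\kappa v(w)$ has $\phi(z)=\kappa w$ and $J\phi(z)=(1+ig\omega)z$, so $e^{ig\omega t}z$ solves (\ref{dyn}). Also $\|z\|\ge\kappa\|w\|$ and $|z_i|\le\varphi^{-1}(3r)$.

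In the proof, $C$ and $c$ depend on $\psi$ but not on $M,g,\tau,N$. Constants $C_*$ may depend on everything except $N$. We fix $M$ large in terms of $\psi$ alone, and then let $N\to\infty$. By scaling, $v$ and $w\mapsto Dv(w)w$ are $C$-Lipschitz, where $D$ is the real derivative.

Let $\gamma$ be a standard complex Gaussian variable, and split off the linear part of $v$:
\[
a=\E\,\bar\gamma v(\gamma)\in\RR,\qquad f(w)=v(w)-aw,\qquad \nu=\E|f(\gamma)|^2 .
\]
With $\beta=-\varphi'''(0)/6>0$ we have
\begin{equation}
v(w)=w+\beta\kappa^2|w|^2w+O(\kappa^4|w|^5),
\label{taylor}
\end{equation}
so $\nu=2\beta^2\kappa^4+O(\kappa^6)\asymp M^{-4}$. We set
\begin{equation}
K=M^9,\qquad \omega\in I=[M^{-6},2M^{-6}],\qquad q_0=M^{-30},\qquad \sigma=\exp(-NM^{-100}),
\label{par}
\end{equation}
and $\zeta=\alpha+i\omega$. The hypothesis of Theorem \ref{main}(b) gives
\begin{equation}
\frac{\alpha^2}{1+\tau}\le M^{-18}\ll\omega^2\nu\asymp M^{-16},\qquad \omega\le|\zeta|\le2\omega .
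\label{scales}
\end{equation}
We allow $\omega=\omega_N$ to be any convergent sequence in $I$.

\paragraph{Planted connectivity}
Let $\xi$ and $n$ be independent standard complex Gaussian vectors, conditioned on $\max_i|\xi_i|\le M$, $\|\xi\|\ge\frac12$ and $\|n\|\le2$. Given the first condition, the other two have probability tending to one. Put
\[
u=\xi/\|\xi\|,\qquad y=\zeta v(u)+\sigma n .
\]
The planted matrix is $W$ conditioned on $Wu=y$. Its density with respect to (\ref{ens}) is the bounded function
\[
L_N(W)=\E_u\,\frac{k_\sigma(Wu-\zeta v(u))}{p_u(Wu)},
\]
where $k_\sigma$ is the density of $\sigma n$ and $p_u$ is the Gaussian density of $Wu$. For $0\le\rho\le1$ and an independent copy $\tilde W$, define
\begin{equation}
\Gamma_N(\rho)=\E\,L_N(W)L_N(W_\rho),\qquad W_\rho=\rho W+\sqrt{1-\rho^2}\,\tilde W .
\label{gam}
\end{equation}
Theorem \ref{main}(b) follows from three statements.

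\begin{proposition}\label{second}
There are $\rho_0>0$ and a function $\Gamma$, analytic in a complex neighborhood of $[0,1]$, such that $\Gamma_N(\rho)\to\Gamma(\rho)$ for $0\le\rho\le\rho_0$ and for $\rho=1$.
\end{proposition}

\begin{lemma}[Zero--one law]\label{zeroone}
Let $L_N\ge0$ be square-integrable functions of centered Gaussian vectors, with $\E L_N=1$. Suppose that the functions (\ref{gam}) satisfy the conclusion of Proposition \ref{second}. Then $\E[L_N1_{A_N}]\to0$ implies $\PP(A_N)\to0$, for any events $A_N$.
\end{lemma}

\begin{lemma}\label{newton}
For the planted matrix, with probability tending to one, (\ref{eig}) has an exact solution with $\|w\|\ge\frac12$ and frequency within $\sqrt\sigma$ of $\omega$.
\end{lemma}

Indeed, the first two statements show that the event in Lemma \ref{newton} has probability tending to one in the original ensemble too. This holds along every convergent sequence $\omega_N$, hence uniformly on $I$. Take a grid in $I$ with spacing $3\sqrt\sigma$. By Markov's inequality, with probability tending to one the event occurs for at least half of the grid points. These give exponentially many solutions with distinct frequencies, as claimed.

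The two lemmas are proved in the Appendix. We now prove Proposition \ref{second}.

\paragraph{Pairs of planted waves}
Let $(u',y')$ be an independent copy of $(u,y)$, and put $q=\ip u{u'}$. If $p^\rho_{u,u'}$ is the joint density of $(Wu,W_\rho u')$, then
\begin{equation}
\Gamma_N(\rho)=\E R_\rho,\qquad R_\rho=\frac{p^\rho_{u,u'}(y,y')}{p_u(y)\,p_{u'}(y')} .
\label{ratio}
\end{equation}

We start with $\rho=1$. The restriction $Y$ of $W$ to a $k$-dimensional subspace splits into a part $m$ that maps into the subspace and an orthogonal part $Y^\perp$. By unitary invariance of (\ref{ens}), the images of an orthonormal basis have density
\[
\pi^{-kN}(1-\tau^2)^{-k^2/2}\exp\Big(-N\Ec(Y)-\frac{2N|\tau|}{1-\tau^2}\|m_s\|^2\Big),\qquad
\Ec(Y)=\|Y^\perp\|^2+\frac{\|m\|^2}{1-\tau}.
\]
Here $m_s=(m+m^*)/2$, and the norms of $Y^\perp$, $m$ and $m_s$ are Hilbert--Schmidt norms. Let $\Ec_1,\Ec_2,\Ec_{12}$ be the values of $\Ec$ for the maps $u\mapsto y$, $u'\mapsto y'$ and $(u,u')\mapsto(y,y')$. Put $\Delta=\Ec_1+\Ec_2-\Ec_{12}$.

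The coefficient of $\|m_s\|^2$ diverges as $\tau\to-1$, so we treat this term first. For the single maps, $m_s$ is the number $s=\re\ip uy$ or $s'=\re\ip{u'}{y'}$. Since $\ip u{v(u)}$ is real, $|s|,|s'|\le C\alpha+2\sigma$. For the pair, $s$ and $s'$ are the Hilbert--Schmidt inner products of $m_s$ with the projections onto $u$ and $u'$. These projections have norm one and inner product $|q|^2$. Hence $s^2+s'^2\le(1+|q|^2)\|m_s\|^2$, and
\[
s^2+s'^2-\|m_s\|^2\le|q|^2(s^2+s'^2).
\]
Passing from an orthonormal basis to $(u,u')$ multiplies the density by $(1-|q|^2)^{-N}$. Using (\ref{scales}), we obtain
\begin{equation}
R_1\le C_*(1-|q|^2)^{-N}\exp N\big(\Delta+CM^{-18}|q|^2\big).
\label{basic}
\end{equation}
This is where the scale $g\sqrt{1+\tau}$ enters. The factor $(1-|q|^2)^{-N}$ essentially cancels the probability of the overlap $q$, so the outcome depends on $\Delta$.

\paragraph{Nearly orthogonal pairs}
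We show that $R_11_{|q|\le q_0}$ is uniformly integrable. Write $v(u)=bu+h$ with $b=\ip u{v(u)}$, so that $h\perp u$, and define $b',h'$ in the same way. Collect the cross overlaps in
\[
X=(q,X'),\qquad X'=\big(\ip u{h'},\ip h{u'},\ip h{h'}\big).
\]
Each $h_i$ is a real multiple of $u_i$. Given all the moduli $|\xi_i|,|\xi_i'|$, we therefore have $X=N^{-1}\sum_ie^{i\theta_i}t_i$, with fixed $t_i\in\RR^4$ and independent uniform phases $\theta_i$. The conditional covariance of $\sqrt NX$ is $\Sigma=N^{-1}\sum_it_it_i^T$, and its operator norm is at most $CM^4$.

For a matrix $A\ge0$ with $A^{1/2}\Sigma A^{1/2}<1$,
\begin{equation}
\E\big[e^{NX^*AX}\,\big|\,\text{moduli}\big]\le\det(1-A^{1/2}\Sigma A^{1/2})^{-1}.
\label{subg}
\end{equation}
To see this, write $e^{NX^*AX}=\E_\eta\exp(2\sqrt N\re\eta^*A^{1/2}X)$ with $\eta$ standard Gaussian in $\CC^4$, and use $\E\exp(2\re te^{i\theta})\le e^{|t|^2}$.

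Let $\mathcal G$ be the event, determined by the moduli, that
\[
\|\Sigma-\diag(1,\nu,\nu,\nu^2)\|\le M^{-17},\qquad \|h\|^2,\|h'\|^2\ge\nu/2 .
\]
Replace $u,u'$ by $\xi,\xi'$ and $b,b'$ by $a$. These quantities then become averages of independent variables bounded by $CM^4$, as are $\|\xi\|^2$, $\ip\xi{v(\xi)}$ and their primed versions. Their means are within $Ce^{-M^2/2}$ of the Gaussian values. By Hoeffding's inequality, all are within $M^{-18}$ of their means, except with probability $C\exp(-cNM^{-44})$. On that event, undoing the replacement changes them by $O(M^{-18})$. Thus $\PP(\mathcal G^c)\le C\exp(-cNM^{-44})$.

For $|q|\le q_0$ the noise changes $\Delta$ by at most $C\sigma$, so we drop it. Let $G$ be the Gram matrix of $(u,u')$, let $G_h$ be that of $(h,h')$, and let $P$ be the matrix of inner products of $(u,u')$ with $(h,h')$. The matrix $P$ has zero diagonal and norm at most $|X'|$. For the pair map,
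\[
|\zeta|^{-2}\|Y^\perp\|^2=\tr G^{-1}(G_h-P^*G^{-1}P)\ge(1+|q|^2)(\|h\|^2+\|h'\|^2)-C|q||X'|-C|X'|^2 .
\]
In the basis $(u,u')$, the map $m/\zeta$ has matrix $\diag(b,b')+G^{-1}P$. The diagonal of $G^{-1}P$ is $O(|q||X'|)$, so
\[
|\zeta|^{-2}\|m\|^2\ge\re\tr(m/\zeta)^2\ge b^2+b'^2-C|q||X'|-C|X'|^2 .
\]
Since $\Ec_1=|\zeta|^2[\|h\|^2+b^2/(1-\tau)]$, and likewise for $\Ec_2$, it follows that
\[
\Delta\le-\omega^2(\|h\|^2+\|h'\|^2)|q|^2+C\omega^2\big(|q||X'|+|X'|^2\big).
\]
The last term is at most $\frac14\omega^2\nu|q|^2+CM^{-8}|X'|^2$. On $\mathcal G\cap\{|q|\le q_0\}$, Eq.~(\ref{basic}) now gives
\begin{equation}
R_1\le C_*\exp N\big[(1-\tfrac12\omega^2\nu)|q|^2+CM^{-8}|X'|^2\big].
\label{small}
\end{equation}
The matrix $A$ of this quadratic form satisfies $A^{1/2}\Sigma A^{1/2}\le1-\frac14\omega^2\nu$ on $\mathcal G$. By (\ref{subg}), $R_11_{\mathcal G}1_{|q|\le q_0}$ is bounded in $L^p$ for some $p>1$.

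On $\mathcal G^c$, Eq.~(\ref{small}) holds with $2q_0^2$ in place of its first term. By (\ref{subg}) and $\|\Sigma\|\le CM^4$, this event contributes at most $C_*e^{2Nq_0^2}\,\PP(\mathcal G^c)\to0$ to the expectation. This proves uniform integrability.

\paragraph{Overlapping pairs}
We next show that
\begin{equation}
\E\,R_11_{|q|>q_0}\to0 .
\label{large}
\end{equation}
The density of $(u,u')$ with respect to two independent uniform unit vectors is at most $4\exp(4Ne^{-M^2})$. At this cost we take them uniform. Then $|q|^2$ has density $(N-1)(1-|q|^2)^{N-2}$. Condition on $q$, and rotate the phase of $(u',y')$ so that $q\in(q_0,1)$. Write
\[
u=c_+e_++c_-e_-,\qquad u'=c_+e_+-c_-e_-,\qquad c_\pm=\sqrt{(1\pm q)/2},
\]
where $(e_+,e_-)$ is a uniform orthonormal pair. The pair map sends
\begin{equation}
e_\pm\mapsto\zeta(ae_\pm+f_\pm)+\frac{\sigma n_\pm}{\sqrt{1\pm q}},\qquad
f_\pm=\frac{f(u)\pm f(u')}{2c_\pm},\qquad n_\pm=\frac{n\pm n'}{\sqrt2}.
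\label{pm}
\end{equation}
Because $f$ is odd and Lipschitz, $|f_\pm|\le C|e_\pm|$ entrywise, uniformly in $q$.

We first average over the noise. Let $\Delta_0$ be the value of $\Delta$ at $\sigma=0$. The noise in $\Ec_1$, in $\Ec_2$ and in the image of $e_+$ changes $\Delta$ by at most $C\sigma$. For $n_-$ we remove the conditioning at the cost of a bounded factor, and set $t=\sigma/\sqrt{1-q}$. In suitable unitary coordinates, the image of $e_-$ contributes $\sum_jk_j|z_j+t\gamma_j|^2$ to $N\Ec_{12}$. Here $k_j\in[\frac12,1]$, the $\gamma_j$ are independent standard Gaussians, and $\sum_j|z_j|^2\le CN\omega^2\le N/4$. Now
\[
\E e^{-k|z+t\gamma|^2}=\frac{e^{-k|z|^2/(1+kt^2)}}{1+kt^2}\le e^{-k|z|^2}\,(1+t^2/2)^{2|z|^2-1}.
\]
Therefore, for $N\ge4$,
\begin{equation}
\E_{n,n'}e^{N\Delta}\le C_*e^{N\Delta_0}(1+t^2/2)^{-N/2}\le C_*e^{N\Delta_0}\,(1-q)^2\sigma^{-4}.
\label{noise}
\end{equation}

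Let $B$ be the $2\times2$ matrix with entries $B_{jk}=\ip{e_j}{f_k}$, $j,k\in\{+,-\}$. At $\sigma=0$,
\[
|\zeta|^{-2}\Ec_{12}=\|f_+\|^2+\|f_-\|^2-\|B\|^2+\frac{2a^2+2a\re\tr B+\|B\|^2}{1-\tau}.
\]
The analogous one-dimensional formulas give $\Ec_1$ and $\Ec_2$. They are compared with $\Ec_{12}$ through the identities
\begin{align*}
\ip u{f(u)}+\ip{u'}{f(u')}&=(1+q)B_{++}+(1-q)B_{--},\\
\|f(u)\|^2+\|f(u')\|^2&=(1+q)\|f_+\|^2+(1-q)\|f_-\|^2 .
\end{align*}
The result is
\begin{equation}
\Delta_0\le|\zeta|^2\big[q(\|f_+\|^2-\|f_-\|^2)+Cq\|B\|+C\|B\|^2\big].
\label{d0}
\end{equation}

Suppose for a moment that $e_\pm$ have independent standard Gaussian entries. Then $B$ has mean zero by the choice of $a$. The function $f$ is odd. It is orthogonal to $\gamma$ by the choice of $a$, and to $\bar\gamma$ by phase symmetry. Its Hermite expansion thus starts in degree three, so $\nu_q=\E\,\overline{f(u_i)}f(u_i')$ satisfies $0\le\nu_q\le\nu q^3$. The mean of $\|f_+\|^2-\|f_-\|^2$ is then
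\begin{equation}
\frac{\nu+\nu_q}{1+q}-\frac{\nu-\nu_q}{1-q}=\frac{2(\nu_q-q\nu)}{1-q^2}\le-2\nu q .
\label{gain}
\end{equation}
This is the penalty on overlapping solutions. It vanishes for a linear network.

Return to the orthonormal pair, and let $\Xi$ collect the deviations of $B$ and $\|f_\pm\|^2$ from these Gaussian means. Uniformly in $q$ and $M$,
\begin{equation}
\PP(|\Xi|\ge t)\le Ce^{-cNt^2}\qquad(t\ge0),
\label{conc}
\end{equation}
as shown in the Appendix. By (\ref{d0}) and (\ref{gain}), $\Delta_0\le-2\omega^2\nu q^2+C\omega^2(q|\Xi|+|\Xi|^2)$. Since $\omega$ is small, (\ref{conc}) gives
\[
\E[e^{N\Delta_0}\mid q]\le C\exp N(-2\omega^2\nu+C\omega^4)q^2 .
\]
Insert this and (\ref{noise}) into (\ref{basic}), and integrate over $q$. The factor $(1-q)^2$ cancels the remaining singularity $(1-q^2)^{-2}$. Both $\omega^4$ and $M^{-18}$ are much smaller than $\omega^2\nu$, so
\[
\E\,R_11_{|q|>q_0}\le C_*N\exp N\big(4M^{-100}+4e^{-M^2}-\omega^2\nu q_0^2\big).
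\]
Since $\omega^2\nu q_0^2\asymp M^{-76}$, this proves (\ref{large}).

\paragraph{Correlated copies}
It remains to identify the limit of (\ref{ratio}) as a function of $\rho$. Put $(u_1,u_2)=(u,u')$ and $(Y_1,Y_2)=(Wu,W_\rho u')$. With $\rho_{11}=\rho_{22}=1$ and $\rho_{12}=\rho_{21}=\rho$,
\[
\E Y_jY_k^*=\rho_{jk}\ip{u_k}{u_j}\,\mathrm{Id},\qquad \E Y_jY_k^T=\tau\rho_{jk}\,u_ku_j^T/N .
\]
The covariance is thus a $2\times2$ matrix tensored with the identity, plus a term of bounded rank. It is nondegenerate whenever $\rho|q|<1$. On this set, the Sylvester and Woodbury identities give
\[
R_\rho=Ze^{N\Psi},
\]
where $Z>0$ and $\Psi$ do not depend on $N$ and are real analytic functions of $\rho$ and the Gram matrix of $(u,y,u',y')$.

Call the inner products between $(u,y)$ and $(u',y')$ the cross block. The function $\Psi$ vanishes at $\rho=0$, and it is even in the cross block because we may change the sign of $(u',y')$. It also vanishes when the cross block does. Indeed, for $q=0$ the only correlated coordinates of $Y_1$ and $Y_2$ are $\ip{u'}{Y_1}$ and $\ip u{Y_2}$, and both are then evaluated at zero.

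Up to an error $O(\sigma)$, the cross block is a linear function of $X$ whose coefficients are polynomials in $b,b',\zeta,\bar\zeta$. By the law of large numbers, $b,b',\Sigma$ and the diagonal blocks of the Gram matrix converge in probability. By the central limit theorem for the phases, $\sqrt NX$ converges in law to a centered Gaussian vector $X_\infty$. Taylor's formula gives the convergence in law
\[
R_\rho\longrightarrow Z_\rho\exp Q_\rho(X_\infty)\qquad(0\le\rho\le1),
\]
where $Z_\rho>0$ and the real quadratic form $Q_\rho$ depend analytically on $\rho$ near $[0,1]$. Let $\Gamma(\rho)$ be the mean of this limit.

We have shown that $R_1$ is uniformly integrable, so $\Gamma_N(1)\to\Gamma(1)<\infty$. For $\rho\le\frac12$, compactness and the three properties of $\Psi$ give $Z\le C_*$ and $|\Psi|\le C_*\rho(|X|^2+\sigma^2)$. By (\ref{subg}), $R_\rho$ is then bounded in $L^2$ for $\rho$ below some $\rho_0>0$, and $\Gamma_N(\rho)\to\Gamma(\rho)$ there.

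Finally, Fatou's lemma and the Cauchy--Schwarz inequality give $\Gamma(\rho)\le\liminf\Gamma_N(\rho)\le\Gamma(1)$ on all of $[0,1]$. In real coordinates in which $X_\infty$ is standard, let $S_\rho$ be the symmetric matrix of $2Q_\rho$. Finiteness of the Gaussian integral forces $S_\rho<1$. Hence $\Gamma(\rho)=Z_\rho\det(1-S_\rho)^{-1/2}$ is analytic near $[0,1]$. This proves Proposition \ref{second}.

\paragraph{Decaying trajectories}
We now prove Theorems \ref{main}(a) and \ref{typical}. Along any solution,
\[
\dot V=-\ip{\phi(x)}x+\re\ip{\phi(x)}{J\phi(x)} .
\]
Both $V$ and $\|\phi(x)\|^2$ are at most $\ip{\phi(x)}x$. For $0\le\lambda<1$ we thus have the implication
\begin{equation}
\re\ip{\phi(x)}{J\phi(x)}\le\lambda\|\phi(x)\|^2+\delta
\quad\Longrightarrow\quad\dot V\le-(1-\lambda)V+\delta .
\label{lyap}
\end{equation}
The norm of the Hermitian part of $J$ converges to $g\sqrt{2(1+\tau)}$. Taking $\delta=0$ proves Theorem \ref{main}(a).

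For Theorem \ref{typical} we use Gaussian conditioning as in \cite{bolthausen}. Run the Euler scheme with $k$ steps on $[0,T]$, and orthonormalize the successive values of $\phi(x)$ into $e_1,\dots,e_k$. If a value lies in the previous span, choose any new direction determined by the past. Each $e_j$ is determined by $x(0)$ and $We_1,\dots,We_{j-1}$.

Given these data, (\ref{ens}) shows the following. For $l<j$, the entry $\ip{e_l}{We_j}$ has mean $\tau\overline{\ip{e_j}{We_l}}$ and variance at most $1/N$. The entry $\ip{e_j}{We_j}$ is centered with variance $1/N$. The component $\eta_j$ of $We_j$ orthogonal to $e_1,\dots,e_j$ is a standard Gaussian vector in that complement.

The $\eta_j$ are therefore asymptotically orthonormal, and the matrix $\mathsf T_{jl}=\ip{e_j}{\eta_l}$ has operator norm at most $1+o(1)$. The compression of $W$ to the span of the $e_j$ equals $\mathsf T+\tau\mathsf T^*+o(1)$ in probability. Its Hermitian part is at most $1+\tau+o(1)$.

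Since $\phi$ is Lipschitz and the norm of $J$ is bounded with probability tending to one, the Euler values are within $C_*/k$ of the solution, with $C_*$ independent of $k$. Letting $N\to\infty$ and then $k\to\infty$, we obtain the hypothesis of (\ref{lyap}) on $[0,T]$ with $\lambda=g(1+\tau)$ and any $\delta>0$. Theorem \ref{typical} follows.

\paragraph{Block structured real networks}
When correlations of both signs are present, as in the block example of \cite{ks}, the spectral criterion can also fail for real nodes. The mechanism is simpler: one population stabilizes another until it saturates. Take populations of sizes $n$ and $4n$, and
\begin{equation}
J=\begin{pmatrix}A_1&\epsilon F\\-4\epsilon^{-1}F^T&A_2\end{pmatrix}.
\label{block}
\end{equation}
Here $A_1,A_2$ are GOE matrices scaled to have limiting norms $3/2$ and $1/10$, the entries of $F$ are $N(0,1/n)$, and all are independent. The correlation is $+1$ within populations and $-1$ between them.

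\begin{proposition}\label{real}
For every sufficiently small fixed $\epsilon>0$, with probability tending to one, all eigenvalues of (\ref{block}) have real part at most $0.9$, while $\dot x=-x+J\tanh x$ has a real equilibrium with $\|x\|$ bounded below by a positive constant.
\end{proposition}

The proof is in the Appendix.

Several questions remain open. The constant $K$ produced by the proof is large, so coexistence with linear stability is established only for $\tau$ very close to $-1$. We do not determine the stability of the periodic orbits, and Theorem \ref{typical} does not cover times that grow with $N$. We also do not prove Theorem \ref{main}(b) for homogeneous networks with real nodes. There a periodic orbit contains higher harmonics, and (\ref{eig}) is only an approximation.

In conclusion, anticorrelated networks with complex nodes have two thresholds. Linear stability persists up to $g=1/(1+\tau)$, and so does the decay of trajectories started independently of the connections. Global stability is lost at $g\asymp1/\sqrt{1+\tau}$, the scale set by the Hermitian part of the connectivity. For strong anticorrelation, the rightmost eigenvalue overestimates the range of globally stable gains by an arbitrarily large factor.

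\appendix
\section{Appendix}

\paragraph{Proof of the zero--one law}
Let $a_{N,d}$ be the squared norm of the Hermite component of $L_N$ of degree $d$, so that $\Gamma_N(\rho)=\sum_da_{N,d}\rho^d$. These functions are uniformly bounded on the unit disk. By Vitali's theorem, $a_{N,d}$ converges to the Taylor coefficient $a_d\ge0$ of $\Gamma$ at zero.

By Pringsheim's theorem, a power series with nonnegative coefficients is singular at the positive end of its interval of convergence. Hence $\sum_da_d\rho^d$ has radius greater than one and equals $\Gamma$ on $[0,1]$. Together with $\Gamma_N(1)\to\Gamma(1)$, this gives $\vartheta<1$ such that
\begin{equation}
\lim_{N\to\infty}\sum_{j>d}a_{N,j}=\sum_{j>d}a_j\le C_*\vartheta^d .
\label{tail}
\end{equation}

Consider the random function $\ell_N(\theta)=L_N(W\cos\theta+\tilde W\sin\theta)$ on the circle. A polynomial of degree $d$ in $W$ restricts to a trigonometric polynomial of degree at most $d$. The Fourier coefficients therefore satisfy
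\[
\E\sum_{|k|>d}|\hat\ell_N(k)|^2\le\sum_{j>d}a_{N,j}.
\]
By (\ref{tail}), the laws of $\ell_N$ are tight in $L^2$ of the circle. Any subsequential limit $\ell$ almost surely has exponentially decaying Fourier coefficients, so it is real analytic. It either vanishes identically, with some probability $p$, or has finitely many zeros.

Let $\Theta$ be an independent uniform angle. The variables $\ell_N(\Theta)$ and $\ell_N(\Theta+\pi/2)$ are independent copies of $L_N$. Along the subsequence they converge jointly in law to $\ell(\Theta)$ and $\ell(\Theta+\pi/2)$, which are therefore independent. Each vanishes with probability $p$, and both vanish with probability $p$. Thus $p=p^2$. Boundedness in $L^2$ gives $\E\ell(\Theta)=1$, so $p=0$.

No limit law of $L_N$ has an atom at zero. The lemma now follows from
\[
\PP(A_N)\le\PP(L_N\le t)+t^{-1}\E[L_N1_{A_N}],
\]
on letting $N\to\infty$ and then $t\to0$.

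\paragraph{From approximate to exact solutions}
We need a real-linear version of the column argument of \cite{sst}. Let $G$ be a $k\times k$ matrix of independent standard complex Gaussians, and let $\Lambda$ be a fixed real-linear map of $\CC^k$. Then the least singular value satisfies
\begin{equation}
\PP\big(s_{\min}(G+\Lambda)\le t\big)\le Ck^{3/2}t .
\label{smin}
\end{equation}

To prove this, fix a column $G_j$ and condition on the others. Choose $n_1,n_2$, orthonormal for the real inner product $\re n^*n'$, that are orthogonal to the image of $\{w_j=0\}$. The complex number $\re n_1^*(G+\Lambda)w+i\re n_2^*(G+\Lambda)w$ equals
\[
(\gamma_++\mu_+)w_j+\overline{(\gamma_-+\mu_-)}\,\bar w_j,\qquad \gamma_\pm=\tfrac12(n_1^*\pm in_2^*)G_j,
\]
with $\mu_\pm$ independent of $G_j$. The circular Gaussians $\gamma_\pm$ are uncorrelated, hence independent, and their variances sum to one. So $d_j=|\gamma_++\mu_+|-|\gamma_-+\mu_-|$ has density bounded by an absolute constant. Every Euclidean unit vector has a coordinate of modulus at least $k^{-1/2}$. Thus $s_{\min}\le t$ forces $|d_j|\le t\sqrt k$ for some $j$, which proves (\ref{smin}).

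For Lemma \ref{newton}, consider the planted matrix and the map
\[
\mathcal F(s,\varpi,w_\perp)=Ww-(\zeta+i\varpi)v(w),\qquad w=(1+s)u+w_\perp,
\]
on $\RR^2\oplus u^\perp$. We have $\|\mathcal F(0)\|\le2\sigma$. Split the target as $\CC u\oplus u^\perp$. The corner $\RR^2\to\CC u$ of $D\mathcal F(0)$ is
\[
(s,\varpi)\mapsto s\,(\zeta d+O(\sigma))-ib\varpi,\qquad d=\ip u{v(u)-Dv(u)u}\in\RR .
\]
By (\ref{taylor}) and the law of large numbers, $b\to1+O(\kappa^2)$ and $d\to-4\beta\kappa^2+O(\kappa^4)$ in probability. The determinant of the corner is $-\alpha bd+O(\sigma)$. Its inverse is therefore bounded by $C_*$ with probability tending to one.

Given $u$ and $Wu$, the component of $W^*u$ in $u^\perp$ is Gaussian, with mean $\tau$ times that of $Wu$ and variance at most one per coordinate. The compression of $W$ to $u^\perp$ is independent of both and keeps its original law. In particular, the norm of $W$ is at most $C$ with probability tending to one.

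The Schur complement of the corner is this compression plus a real-linear map determined by $u$, $Wu$ and $W^*u$. Since $\tau\le0$, the compression has the law of $\sqrt{(1+\tau)/N}\,G$ plus an independent anti-Hermitian matrix. By (\ref{smin}), the norm of $D\mathcal F(0)^{-1}$ is at most $C_*N^3$ with probability tending to one.

On the unit ball, $D\mathcal F$ is $C\sqrt N$-Lipschitz. Since $\sigma$ is exponentially small, the map $\mathrm{Id}-D\mathcal F(0)^{-1}\mathcal F$ is a contraction of a ball of radius $C_*N^3\sigma$. Its fixed point is a zero of $\mathcal F$. For large $N$ it has $|\varpi|\le\sqrt\sigma$ and $\|w\|\ge\frac12$. It also has $\max_i|w_i|\le3M$, because $|u_i|\le2M$. This proves Lemma \ref{newton}.

\paragraph{Concentration for the orthonormal pair}
We prove (\ref{conc}). Obtain $(e_+,e_-)$ by Gram--Schmidt from standard Gaussian vectors $(\gamma_+,\gamma_-)$. The pair is independent of their Gram matrix, which is within $CN^{-1/2}$ of the identity with probability at least $\frac12$. On that event, $e_+=\lambda\gamma_+$ with $|\lambda-1|\le CN^{-1/2}$, and $\|e_--\lambda\gamma_-\|\le CN^{-1/2}$.

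View $f_\pm$ in (\ref{pm}) as functions of $(e_+,e_-)$. Then $f_+$ is $C$-Lipschitz, and $f_-$ is $C$-Lipschitz in its second argument. Because $w\mapsto Df(w)w$ is Lipschitz, we also have $|\partial_\lambda f_-(\lambda\gamma_+,\lambda\gamma_-)|\le C|\gamma_-|$ entrywise for $\lambda$ near one. Replacing $e_\pm$ by $\gamma_\pm$ therefore changes $\Xi$ by at most $CN^{-1/2}$ on the event above.

After this replacement, $\Xi$ is an average of independent centered variables with uniformly exponential tails. Bernstein's inequality gives (\ref{conc}) for $t\le C$. This suffices, since $|\Xi|\le C$ for an orthonormal pair.

\paragraph{Proof for the block structured network}
With probability tending to one, $\|A_1\|\le1.6$, $\|A_2\|\le0.2$, and the singular values of $F$ lie in $[0.9,3.1]$. Rescaling the second population turns the off-diagonal blocks of (\ref{block}) into $2F$ and $-2F^T$ without changing the spectrum. An eigenvector $(v_1,v_2)$ with eigenvalue $\lambda$ then satisfies, in Euclidean norms,
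\[
\lambda|v_1|^2=v_1^*A_1v_1+2v_1^*Fv_2,\qquad \lambda|v_2|^2=v_2^*A_2v_2-2\,\overline{v_1^*Fv_2}.
\]
If $\lambda$ is not real, the imaginary parts give $|v_1|=|v_2|$, and the real parts give $\re\lambda\le0.9$. If $\lambda>0.9$ is real, then $\lambda\le1.6$ and $v_1\ne0$. Eliminating $v_2$ gives the contradiction
\[
\lambda|v_1|^2=v_1^*A_1v_1-4v_1^*F(\lambda-A_2)^{-1}F^Tv_1\le(1.6-1.8)|v_1|^2 .
\]

To find the equilibrium, let $\mathcal I(u)=\sum_i\int_0^{u_i}\operatorname{artanh}$, and minimize over $u_1\in[-1,1]^n$ the function
\[
U(u_1)=\mathcal I(u_1)-\tfrac12u_1^TA_1u_1
+\frac{\epsilon^2}4\max_{u_2\in[-1,1]^{4n}}\Big[-\frac4\epsilon u_1^TFu_2+\tfrac12u_2^TA_2u_2-\mathcal I(u_2)\Big].
\]
The bracket is strictly concave in $u_2$, so its maximizer is unique and $U$ is differentiable in the interior. Both optimizers are interior, because $\operatorname{artanh}$ diverges at $\pm1$. Their stationarity conditions say exactly that $x=\operatorname{artanh}(u_1,u_2)$ is an equilibrium.

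For $\epsilon\le1$ the last term of $U$ lies between $0$ and $C\epsilon n$. The top eigenvector of $A_1$, normalized to length $\sqrt n$, is uniform on the sphere. Truncate its entries at a large constant, and multiply by a small constant. With probability tending to one, this gives a vector $\tilde u$ with entries in $[-\frac12,\frac12]$, $|\tilde u|^2\ge cn$ and $\tilde u^TA_1\tilde u\ge1.4|\tilde u|^2$.

As $\mathcal I(\tilde u)\le0.6|\tilde u|^2$, the minimum of $U$ is at most $-cn/20$ for small $\epsilon$. Since $U(u_1)\ge-0.8|u_1|^2$, the minimizer has $|u_1|^2\ge cn/16$. This proves Proposition \ref{real}.

\end{document}
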